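# The role of kernel parity in learning convolutional networks from smooth images

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel of a convolutional network is chosen before the extent of the relevant features is known, and it is often larger than necessary. In a teacher–student model with $D$ features per position, Mori and Weber found numerically that an oversized kernel raises the sample complexity from order $D$ to order $D\log D$. We ask what the extra taps cost when the input is a smooth image sampled at high resolution. We prove that the answer depends on the parity of the difference between the student and teacher kernel sizes, $k_s$ and $k_t$. If $k_s-k_t$ is even, online stochastic gradient descent recovers the teacher from $\Theta(D)$ samples, however large the excess. If it is odd, the student first learns the teacher displaced by half a pixel. For large kernels, it leaves this state after $\Theta(D\log D)$ samples when $k_t/k_s<\tanh(\pi/\sqrt8)\approx0.804$. Above this ratio it remains trapped for exponentially many samples. The threshold does not depend on the image spectrum or the teacher norm. In particular, for every even $k_t\ge10$, one extra tap makes recovery exponentially slow, while two extra taps restore linear sample complexity. The proofs reduce the loss to an explicit polynomial in the subpixel shift of the kernel.

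## 1 Introduction

A convolutional layer encodes two assumptions: a feature occupies only a few pixels, and it may appear anywhere. When the layer is followed by global pooling, the location of the feature inside the kernel window has no effect on the output. A window wider than the feature therefore contains several equivalent solutions, and training has to select one of them.

Mori and Weber (2026) studied this selection for online stochastic gradient descent (SGD). By integrating the order-parameter equations numerically, they found that a matched student needs order $D$ samples, while an oversized one needs order $D\log D$. They traced the delay to a saddle point that is invariant under reflection of the kernel. They also observed that the centered solution, which respects this symmetry, is not selected even when it exists. Their computations concern positions that are independent or equally correlated. In both cases the input distribution has no notion of distance between pixels.

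In this work, we keep their teacher, student, initialization and algorithm, and take the input to be a smooth random image. A kernel can then be translated by a fraction of a pixel at almost no cost. The choice among a few discrete solutions becomes motion along a continuous coordinate, and this makes the problem solvable for kernels of arbitrary size.

**Contributions.** We prove the following statements for sufficiently high resolution and small constant learning rate.

- The loss reduces to an explicit polynomial in the subpixel shift, built from the remainder of Lagrange interpolation (Result 3.1).
- If $k_s-k_t$ is even, SGD finds the centered solution from $\Theta(D)$ samples. This covers matched kernels of every size, and shows that oversized kernels need not pay a logarithmic factor (Result 3.2).
- If $k_s-k_t$ is odd, SGD reaches a half-pixel interpolation of the teacher. The shape of the polynomial decides whether recovery takes $\Theta(D\log D)$ samples or exponentially many (Result 3.3).
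- For large kernels, the two behaviors are separated by the sharp threshold $k_t/k_s=\tanh(\pi/\sqrt8)$ (Result 4.1).

These statements concern the SGD iterates from random initialization, and hold with probability tending to one.

**Outline.** Section 2 defines the model. Section 3 describes the dynamics, Section 4 locates the threshold, and Section 5 discusses limitations. The proofs are in Appendices A–D.

### 1.1 Related works

**Learning convolutional teachers.** The model, its order-parameter equations and the reflection symmetry are due to Mori and Weber (2026). Brutzkus and Globerson (2017) proved convergence for non-overlapping ReLU filters with independent Gaussian inputs. They also gave an overlapping filter of size two for which gradient descent fails with probability at least $1/4$. Goel et al. (2018) handled overlapping patches with a modified update rule. Waber et al. (2026) obtained weak-recovery rates for a filter that covers the entire input.

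The closest guarantee for correlated inputs is that of Du et al. (2018). They recover a ReLU filter of matched size when all patches are close to one another, from an initialization that succeeds with constant probability. Here distant patches may be nearly uncorrelated, the kernel may be oversized, and we obtain lower bounds as well as upper bounds.

**Subpixel shifts.** Lagrange interpolation is a classical design for fractional-delay filters (Laakso et al., 1996). Its poor behavior near the ends of an equispaced window goes back to Runge (1901). In convolutional networks, fractional shifts have been studied in connection with aliasing (Michaeli et al., 2023) and with the displacement of feature maps by even-sized kernels (Wu et al., 2019). Kühn and Rosenow (2026) related small Hessian eigenvalues to approximate symmetries. Our effective potential is an analogue of the Peierls–Nabarro potential that pins a dislocation to a lattice, and we obtain it by a Lyapunov–Schmidt reduction.

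**Online learning in high dimensions.** The order-parameter method originates with Saad and Solla (1995), and was made rigorous on finite time intervals by Goldt et al. (2019) and Ben Arous et al. (2022). To follow SGD on longer time scales we use a Lyapunov function near the saddle, in the spirit of Pemantle (1990).

## 2 Setup and notation

### 2.1 Data structure

Let $X(z)\in\mathbb R^D$, with $z\in\mathbb R/\mathbb Z$, be a periodic image. Its coordinates are independent centered Gaussian processes with covariance
$$
C(z-z')=\sum_{n\in\mathbb Z}C_n\,e^{2\pi i n(z-z')},\qquad C(0)=1 .
$$
We assume that $C_n=C_{-n}>0$, that $C_n$ decays faster than any power of $n$, and that
$$
\sum_n \frac{C_n}{(C*C)_n}<\infty,\qquad (C*C)_n=\sum_{n'}C_{n'}C_{n-n'} . \tag{1}
$$
Gaussian blur, $C_n\propto e^{-\beta n^2}$, satisfies these conditions for every $\beta>0$.

The input consists of $P$ equally spaced samples, $x_p=X(p/P)$, with positions taken modulo $P$. The covariance across positions, $S_{pq}=C((p-q)/P)$, is positive definite.

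The labels are noiseless and are given by the teacher
$$
f^\star(x)=\sum_{p=0}^{P-1}g\Big(\sum_{l=0}^{k_t-1}v_l\cdot x_{p+l}\Big),\qquad v_l\cdot v_{l'}=\frac{T}{k_t}\,\delta_{ll'} .
$$
Here $g(x)=\operatorname{erf}(x/\sqrt2)$ and $T>0$. We write $\bar v=\sum_l v_l$, so that $|\bar v|^2=T$.

### 2.2 Student architecture

The student has kernel size $k_s\ge\max(k_t,2)$ and output
$$
\hat y(x)=\sum_{p=0}^{P-1}g(\hat\lambda_p),\qquad \hat\lambda_p=\sum_{j=0}^{k_s-1}u_j\cdot x_{p+j},\qquad u_j=\frac{\hat w_j}{\sqrt{k_sD}} .
$$
For each $s\in\{0,\dots,k_s-k_t\}$, setting $u_{s+l}=v_l$ and all other taps to zero reproduces the teacher. We call these kernels the exact solutions. The cosine between $u$ and the $s$-th of them is
$$
\gamma_s=\frac{1}{\sqrt T\,|u|}\sum_l u_{s+l}\cdot v_l .
$$

### 2.3 Learning algorithm

The entries of $\hat w$ start as independent standard Gaussians. Each step uses a new sample and performs
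$$
\hat w\leftarrow\hat w-\eta\,\nabla_{\hat w}\tfrac12(\hat y-f^\star)^2 .
$$
The generalization error is $\varepsilon_g=\mathbb E(\hat y-f^\star)^2$. Given $\gamma_{\rm th}\in(1/\sqrt2,1)$, the specialization time $t_{\rm spec}$ is the first step at which $\max_s\gamma_s\ge\gamma_{\rm th}$.

**Order of limits.** We first fix $C,T,k_t,k_s$ and $\gamma_{\rm th}$. We then fix any sufficiently large $P$, and any sufficiently small $\eta>0$, depending on $P$. Finally we let $D\to\infty$. All statements about $t_{\rm spec}$ hold with probability tending to one, and their constants may depend on everything except $D$.

## 3 Learning dynamics

We label the student and teacher taps by their distances from the centers of their windows,
$$
a_j=j-\frac{k_s-1}{2},\qquad b_l=l-\frac{k_t-1}{2} .
$$
Let $\omega(x)=\prod_j(x-a_j)$, and let $\ell_j$ be the Lagrange basis polynomials for the nodes $a_j$. Define the shift of a kernel, and the interpolated teacher with shift $\mu$, by
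$$
\mu(u)=\frac1T\sum_j a_j\,u_j\cdot\bar v,\qquad U_j(\mu)=\sum_l\ell_j(b_l+\mu)\,v_l . \tag{2}
$$
The kernel $U(\mu)$ has shift $\mu$. The exact solutions are the kernels $U(\mu)$ with $\mu=s-(k_s-k_t)/2$.

**Result 3.1 (Effective potential).** *Let $P$ be large and $|\mu|\le1$. Among the kernels of shift $\mu$ in a fixed neighborhood of $U(\mu)$, the generalization error has a unique minimizer, equal to $U(\mu)+\mathcal O(1/P)$. Its error is a positive constant times $P^{2-2k_s}[V(\mu)+o(1)]$, where*
$$
V(\mu)=\sum_l\omega(b_l+\mu)^2+\frac{\theta-1}{k_t}\Big(\sum_l\omega(b_l+\mu)\Big)^2 . \tag{3}
$$
*The remainder tends to zero in $C^2([-1,1])$ as $P\to\infty$. The number $\theta=\theta(C,T,k_s)$ is positive and is bounded uniformly in $k_s$.*

The proof is in Appendix A. The image spectrum and the teacher norm affect the shape of the potential only through $\theta$.

The initialization is reflection symmetric up to small fluctuations, and this pins the shift at $\mu=0$. In Appendix B we show that all the other coordinates relax to the minimizer of Result 3.1. Parity determines whether that minimizer is an exact solution.

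### 3.1 Even excess

**Result 3.2 (No logarithmic penalty).** *If $k_s-k_t$ is even, then $t_{\rm spec}=\Theta(D)$. The solution selected is the centered one, $s=(k_s-k_t)/2$.*

Smooth correlations therefore reverse the selection observed by Mori and Weber for independent positions. The student does not need to break the reflection symmetry, and no plateau of diverging length appears.

### 3.2 Odd excess

When $k_s-k_t$ is odd, the kernel $U(0)$ places every teacher tap halfway between two pixels. The nearest exact solutions are at $\mu=\pm1/2$.

**Result 3.3 (Escape or trapping).** *Let $k_s-k_t$ be odd.*

*(i) If $V''(0)<0$ and $V'<0$ on $(0,1/2)$, then $t_{\rm spec}=\Theta(D\log D)$.*

*(ii) If $V''(0)>0$, the generalization error has a strict spurious local minimum at $U(0)+\mathcal O(1/P)$. There is a constant $K$ such that $t_{\rm spec}\ge e^{D/K}$ and $\varepsilon_g\ge1/K$ throughout the first $e^{D/K}$ steps.*

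Results 3.2 and 3.3 are proved in Appendix D. In case (ii), polynomially many samples never suffice, although the student can represent the teacher exactly.

## 4 Phase diagram at odd excess

Two effects compete in the potential (3). Moving away from $\mu=0$ brings each teacher tap closer to a pixel, which reduces its interpolation error. It also pushes one end of the teacher toward the boundary of the window, where interpolation is least accurate. For large kernels, the first effect contributes $-2\pi^2$ to $V''(0)/V(0)$ and the second contributes $16\operatorname{artanh}^2(k_t/k_s)$. They balance when $k_t/k_s$ equals
$$
\phi_c=\tanh\frac{\pi}{\sqrt8}=0.804\ldots
$$

**Result 4.1 (Sharp threshold).** *Let $k_s-k_t$ be odd. For every $\delta>0$ there is $k_0=k_0(C,T,\delta)$ such that the following statements hold.*

*(i) If $k_t=1$, or if $k_s\ge k_0$ and $k_t/k_s\le\phi_c-\delta$, then $t_{\rm spec}=\Theta(D\log D)$.*

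*(ii) If $k_s\ge k_0$ and $k_t/k_s\ge\phi_c+\delta$, then $t_{\rm spec}\ge e^{D/K}$ for some constant $K$.*

*(iii) The exponential lower bound also holds whenever $k_t\ge10$ is even and $k_s=k_t+1$.*

Appendix C verifies the hypotheses of Result 3.3 in each case.

The sample complexity is thus far from monotone in the kernel size. A teacher with $10$ taps is recovered from $\Theta(D)$ samples by students with $10$ or $12$ taps. A student with $11$ taps needs exponentially many. This holds for every admissible spectrum and every teacher norm. For odd excess, the most harmful kernels are those that nearly match the teacher.

## 5 Conclusions

On smooth images, the cost of an oversized kernel is governed by its subpixel position. An even excess gives linear sample complexity. An odd excess gives either a logarithmic delay or exponentially long trapping, with a universal threshold between the two for large kernels.

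The analysis has limitations. We do not estimate the resolution at which the results begin to hold, and the constants in the sample complexities depend on that resolution. The error of the trapped kernel is independent of $D$, but it is only of order $P^{2-2k_s}$. Trapping therefore prevents recovery of the filter while leaving a small prediction error. Its cosine with every exact solution stays below $\gamma_{\rm th}$, which can be taken arbitrarily close to $1/\sqrt2$.

It remains open how smooth the inputs must be for the centered solution to be selected. It would also be interesting to treat two-dimensional images, where the shift has two components.

## Appendix A. Derivation of the effective potential

Throughout the appendices we write $k=k_s$, $m=k_t$, $h=1/P$, and
$$
\mathcal R=h(\hat y-f^\star),\qquad L=\tfrac12\,\mathbb E\,\mathcal R^2 .
$$
The letter $K$ denotes positive constants that may change from line to line. In Appendices A and B they do not depend on $h$.

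The loss depends only on inner products between taps. We may therefore take the feature space to be $E=\mathbb R^{m+k}$, spanned by the $v_l$ and by orthonormal vectors $e_0,\dots,e_{k-1}$ orthogonal to them.

### A.1 Coordinates

For a kernel $u$ with shift $\mu=\mu(u)$, define
$$
c_i=\frac{h^i}{i!}\sum_j a_j^{\,i}\big(u_j-U_j(\mu)\big),\qquad 0\le i<k .
$$
Since $\sum_ja_jU_j(\mu)=\sum_l(b_l+\mu)v_l$ and $\sum_lb_l=0$, we have $c_1\cdot\bar v=0$. The Vandermonde matrix is invertible, so $u\mapsto(c,\mu)$ is a diffeomorphism onto $\mathcal C\times\mathbb R$, where $\mathcal C=\{c\in E^k:c_1\cdot\bar v=0\}$. Its inverse has the form
$$
u=U(\mu)+M_hc,\qquad \|M_h\|\le Kh^{1-k} . \tag{A.1}
$$

Set $z_p=(p+\frac{k-1}2)h$ and $\Lambda(z)=\sum_lv_l\cdot X(z+b_lh)$. Let $X_h^{(i)}(z)$ be the $i$-th derivative at $z$ of the polynomial of degree less than $k$ that interpolates $X$ at the points $z+a_jh$. Newton's remainder formula gives the exact identity
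$$
\hat\lambda_p=\Lambda(z_p+\mu h)+\sum_{i<k}c_i\cdot X_h^{(i)}(z_p)+h^kY_\mu(z_p), \tag{A.2}
$$
where
$$
Y_\mu(z)=-\sum_l\omega(b_l+\mu)\,v_l\cdot X[z+a_0h,\dots,z+a_{k-1}h,\,z+(b_l+\mu)h] .
$$
The brackets denote a divided difference. By the Hermite–Genocchi formula, it is an average of $X^{(k)}/k!$ over the interval spanned by its arguments.

Every $C^N$ norm of $X$ has finite moments of all orders. Hence, as $h\to0$,
$$
\Lambda\to\lambda:=\bar v\cdot X,\qquad X_h^{(i)}\to X^{(i)},\qquad Y_\mu\to r(\mu)\cdot X^{(k)},\qquad r(\mu):=-\frac1{k!}\sum_l\omega(b_l+\mu)v_l .
$$
These limits hold in all moments, uniformly in $z$ and $|\mu|\le1$, together with two derivatives in $\mu$.

For a smooth periodic function, a Riemann sum on $P$ equispaced points differs from the integral only through the Fourier modes at nonzero multiples of $P$. Thus, for every $N$,
$$
h\sum_pg\big(\Lambda(z_p+\mu h)\big)=\int_0^1g(\Lambda)\,dz+\mathcal O(h^N),
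$$
again in all moments and with $\mu$-derivatives. At $\mu=-(k-m)/2$ the left side equals $hf^\star$. It therefore equals $hf^\star+\mathcal O(h^N)$ for every $\mu$.

Inserting (A.2) and using that all derivatives of $g$ are bounded, we obtain
$$
\mathcal R(c,\mu)\to\int_0^1\Big[g\Big(\lambda+\sum_{i<k}c_i\cdot X^{(i)}\Big)-g(\lambda)\Big]dz, \tag{A.3}
$$
$$
h^{-k}\,\mathcal R(h^k\hat c,\mu)\to\mathcal A\big(\hat c,r(\mu)\big),\qquad \mathcal A(c_0,\dots,c_k):=\int_0^1g'(\lambda)\sum_{i=0}^kc_i\cdot X^{(i)}\,dz . \tag{A.4}
$$
Both limits hold in $C^2$ on compact sets, for maps with values in $L^2(\mathbb P)$.

### A.2 Translation is the only flat direction

**Lemma A.1.** *If $\mathcal A(c_0,\dots,c_k)=0$ almost surely, then $c_1$ is parallel to $\bar v$ and all other $c_i$ vanish.*

*Proof.* Since all $C_n$ are positive, every trigonometric polynomial lies in the support of the law of $X$ in $C^k$. The integral therefore vanishes for every such image.

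For a unit vector $e$, let $q_e(x)=\sum_i(c_i\cdot e)x^i$. Write $q$ for this polynomial when $e=\bar v/|\bar v|$. Then, for all scalar trigonometric polynomials $f_1,f_2$ and all $e\perp\bar v$,
$$
\int g'(f_1)\,q(\partial)f_1=0,\qquad \int g'(f_1)\,q_e(\partial)f_2=0 .
$$
Take $f_1=2+\epsilon f$ and expand in $\epsilon$, noting that $g''(2)$ and $g'''(2)$ are nonzero.

At order $\epsilon$, the second identity gives $\int f\,q_e(\partial)f_2=0$ for all $f,f_2$. Hence $q_e=0$.

The first identity gives $q(0)=0$ at order $\epsilon^0$, and then $\int f^2q(\partial)f=0$ at order $\epsilon^3$. This last relation is polynomial in the Fourier coefficients of $f$, so it also holds for complex $f$. Choosing $f(z)=e^{xz}+e^{-2xz}$ with $x=2\pi in$, $n\ge1$, gives $q(-2x)+2q(x)=0$. Only the linear coefficient of $q$ can be nonzero. ∎

### A.3 Reduction to the shift

The limit in (A.3) vanishes at $c=0$. Its differential there is $\mathcal A(\cdot,0)$, which is injective on $\mathcal C$ by Lemma A.1. Consequently there is $\delta_0>0$ such that
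$$
\nabla_c^2L\succeq K^{-1}I\qquad\text{for }|c|\le\delta_0,\ |\mu|\le1\text{ and small }h . \tag{A.5}
$$
By (A.4), $L(0,\mu)=\mathcal O(h^{2k})$ and $\nabla_cL(0,\mu)=\mathcal O(h^k)$. The unique minimizer $c^*(\mu)$ in this ball is therefore $\mathcal O(h^k)$. By (A.1), the corresponding kernel is $U(\mu)+\mathcal O(h)$.

Let $V_h(\mu)=L(c^*(\mu),\mu)$. Then $V_h'=\partial_\mu L$, and $V_h''$ is the Schur complement of $\nabla_c^2L$ in the Hessian. Thus (A.4) implies
$$
h^{-2k}V_h(\mu)\to\tfrac12\min_{\hat c\in\mathcal C}\mathbb E\,\mathcal A\big(\hat c,r(\mu)\big)^2\qquad\text{in }C^2([-1,1]) . \tag{A.6}
$$

To evaluate the minimum, let $X_\parallel$ be the coordinate of $X$ along $\bar v$ and let $X_\perp$ be any orthogonal coordinate. For a real polynomial $q$, set
$$
\mathcal Q_\parallel(q)=\mathbb E\Big(\int g'(\lambda)\,q(\partial)X_\parallel\Big)^2,\qquad \mathcal Q_\perp(q)=\mathbb E\Big(\int g'(\lambda)\,q(\partial)X_\perp\Big)^2 .
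$$
The coordinates of $X$ are independent and centered. Hence $\mathbb E\mathcal A^2$ is the sum of one $\mathcal Q_\parallel$ term and one $\mathcal Q_\perp$ term for each orthogonal direction.

Let $\alpha_\parallel$ and $\alpha_\perp$ be the minima of these forms over monic polynomials of degree $k$. They are positive by Lemma A.1, since $k\ge2$. The constraint defining $\mathcal C$ does not affect the minimum, because $\int g'(\lambda)\lambda'\,dz=0$.

The minimum in (A.6) is therefore $\alpha_\parallel r_\parallel^2+\alpha_\perp|r_\perp|^2$, where $r_\parallel$ and $r_\perp$ are the components of $r$ along and orthogonal to $\bar v$. Orthogonality of the teacher taps gives
$$
|r|^2=\frac{T}{m\,k!^2}\sum_l\omega(b_l+\mu)^2,\qquad r_\parallel^2=\frac{T}{m^2k!^2}\Big(\sum_l\omega(b_l+\mu)\Big)^2 .
$$
This yields (3), with $\theta=\alpha_\parallel/\alpha_\perp$.

### A.4 A uniform bound on $\theta$

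Write $q_n=q(2\pi in)$. Then $\mathcal Q_\perp(q)=\sum_n|q_n|^2C_nW_n$, where the $W_n$ are the Fourier coefficients of
$$
\mathbb E\big[g'(\lambda(0))g'(\lambda(z))\big]=\frac2\pi\big[(1+T)^2-T^2C(z)^2\big]^{-1/2} .
$$
This is a power series in $C(z)^2$ with positive coefficients. Hence $W_n\ge(C*C)_n/K$, with $K$ depending only on $T$.

Next write $\mathcal Q_\parallel(q)$ as a double integral, and apply Gaussian integration by parts to the two factors $q(\partial)X_\parallel$. The term in which these factors are paired with each other is $\mathcal Q_\perp(q)$. Each remaining term contains bounded derivatives of $g$ and two covariances between $q(\partial)X_\parallel$ and $\lambda$. Each such covariance is at most $\sqrt T\sum_n|q_n|C_n$ in absolute value. By Cauchy–Schwarz,
$$
\mathcal Q_\parallel(q)\le\mathcal Q_\perp(q)+K\Big(\sum_n|q_n|C_n\Big)^2\le\Big(1+K\sum_n\frac{C_n}{W_n}\Big)\mathcal Q_\perp(q) .
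$$
The last sum is finite by (1), and the prefactor does not depend on $k$. This completes the proof of Result 3.1.

## Appendix B. Gradient flow

We study $\dot u=-\nabla L(u)$ started from $u_j^0=e_j/\sqrt k$. This kernel has the limiting overlaps of the random initialization.

### B.1 Reflection symmetry and critical points

Let $O$ be the orthogonal map with $Ov_l=v_{m-1-l}$ and $Oe_j=e_{k-1-j}$, and define $(\rho u)_j=Ou_{k-1-j}$. This is the reflection of Mori and Weber (2026), lifted to the weights.

The substitution $X(z)\mapsto OX(-z)$ preserves the input law and the teacher output. It exchanges the outputs of $u$ and $\rho u$, so $L\circ\rho=L$. In our coordinates, $\rho$ acts as $\mu\mapsto-\mu$ and $c_i\mapsto(-1)^iOc_i$. It follows that $V_h$ is even and that $u^*:=(c^*(0),0)$ is a $\rho$-invariant critical point.

The kernel $u^*$ lies in the span of the teacher taps. Indeed, reflecting the orthogonal complement of that span preserves $L$, $\mu$ and $|c|$, and so fixes the unique minimizer.

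At a critical point $(c^*(\mu),\mu)$, Eq. (A.5) shows that the Hessian is positive definite if $V_h''(\mu)>0$. If $V_h''(\mu)<0$, it is nondegenerate with exactly one negative eigenvalue.

The potential $V$ is a positive definite quadratic form in $r(\mu)$. At an exact solution, $r=0$ and $r'\ne0$, because $\omega$ has simple roots. Hence $V''>0$ there, and the exact solutions with $|\mu|\le1/2$ are nondegenerate minima for small $h$.

For even excess, $u^*$ is the centered exact solution. For odd excess, $r(0)\neq0$, so $L(u^*)>0$.

### B.2 Convergence from the initialization

**Lemma B.1.** *For small $h$, the flow from $u^0$ converges to $u^*$.*

*Proof.* Since $\rho u^0=u^0$, the flow satisfies $\mu=0$ at all times.

As $h\to0$, $L$ converges in $C^2$ on compact sets of kernels to a function $L_0$ of $\bar u=\sum_ju_j$ alone. Put $\tilde u=\bar u/\sqrt{1+|\bar u|^2}$, and define $\tilde v$ from $\bar v$ in the same way. The arcsine formula for the error function gives
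$$
L_0=\tfrac12\big[\Phi(|\tilde u|^2)-2\Phi(\tilde u\cdot\tilde v)+\Phi(|\tilde v|^2)\big],\qquad \Phi(x)=\frac2\pi\int_0^1\arcsin\big(xC(z)\big)\,dz .
$$
Because all $C_n>0$, the function $\Phi$ is an odd power series with positive coefficients. Moreover,
$$
\nabla_{\tilde u}L_0=\Phi'(|\tilde u|^2)\,\tilde u-\Phi'(\tilde u\cdot\tilde v)\,\tilde v .
$$
The radial component of this gradient is positive when $|\tilde u|>|\tilde v|$, since $x\Phi'(x)$ is increasing. The limiting flow $\dot{\bar u}=-k\nabla L_0(\bar u)$ is therefore bounded.

At a critical point, $\tilde u=b\tilde v$ with $b>0$ and $b\,\Phi'(b^2|\tilde v|^2)=\Phi'(b|\tilde v|^2)$. Monotonicity of $\Phi'$ on $[0,1)$ forces $b=1$. Thus $\bar u\to\bar v$ in the limiting flow.

Given $\delta_1>0$, choose a fixed time at which the limiting flow has $|\bar u-\bar v|<\delta_1$. At that time the true flow has $|c|<2\delta_1$ for small $h$, because $c_0=\bar u-\bar v$ and $c_i=\mathcal O(h^i)$ for $i\ge1$. Its loss is then at most $K\delta_1^2+\mathcal O(h^{2k})$.

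By (A.5), the loss on the sphere $|c|=\delta_0$ is bounded below by a positive constant independent of $h$. For small $\delta_1$, the flow therefore remains in the compact set $\{|c|\le\delta_0,\ \mu=0\}$. The only critical point in this set is $u^*$. ∎

### B.3 Descent from the saddle

**Lemma B.2.** *Under the hypotheses of Result 3.3(i), and for small $h$, the two branches of the unstable manifold of $u^*$ converge to $U(1/2)$ and $U(-1/2)$.*

*Proof.* We have $V_h'(0)=V_h'(1/2)=V_h(1/2)=0$ exactly. By (A.6), there is a fixed $\delta_1\in(0,1/2)$ such that $0$ and $1/2$ are the only critical points of $V_h$ in $[0,1/2+\delta_1]$, and $V_h(1/2+\delta_1)\ge h^{2k}/K$.

Along a branch, $L<V_h(0)$. As long as $|\mu|\le1$, this implies $|c|<\delta_0$ and $\mu\ne0$. By symmetry it suffices to treat the branch with $\mu>0$.

Let $\mathcal E=L-V_h(\mu)\ge0$. Strong convexity and (A.1) give
$$
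|\nabla L|^2\ge K^{-1}h^{2k-2}\,\mathcal E .
$$
Since $|\dot\mu|\le K|\nabla L|$ and $|V_h'|\le Kh^{2k}$, we also have
$$
\dot{\mathcal E}\le-|\nabla L|^2+Kh^{2k}|\nabla L| .
$$
Together these show that $\mathcal E$ decreases whenever it exceeds $K'h^{2k+2}$, for a suitable constant $K'$. Backward in time, $\mathcal E$ tends to zero. Hence $\mathcal E\le K'h^{2k+2}$ along the branch.

If $\mu$ ever equals $1/2$, then $L\le K'h^{2k+2}$ from that time on. The shift can therefore never reach $1/2+\delta_1$. The branch stays in a compact set, in which $U(1/2)$ is the only critical point with loss below $V_h(0)$. ∎

## Appendix C. Shape of the potential at odd excess

We prove Result 4.1, given Result 3.3. Constants in this appendix do not depend on $k$ or $m$.

Since $V$ is even, the hypotheses of Result 3.3(i) hold as soon as $(\log V)''<0$ on $(-1/2,1/2)$. For $m=1$ we have $V=\theta\,\omega^2$, so
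$$
(\log V)''=-2\sum_j(\mu-a_j)^{-2}<0 .
$$
From now on, let $m\ge2$ and $|\mu|\le1/2$.

### C.1 Factorization

The reflection formula for the Gamma function gives, with a sign independent of $l$,
$$
\omega(b_l+\mu)=\pm(-1)^l\cos(\pi\mu)\,G(b_l+\mu),\qquad G(x)=\frac1\pi\,\Gamma\Big(\frac{k+1}2+x\Big)\Gamma\Big(\frac{k+1}2-x\Big) .
$$
Writing $G_l=G(b_l+\mu)$, we obtain
$$
V=\cos^2(\pi\mu)\,H,\qquad H=H_0+\frac{\theta-1}{m}B^2,\qquad H_0=\sum_lG_l^2,\qquad B=\sum_l(-1)^lG_l .
$$
In particular,
$$
(\log V)''\le-2\pi^2+\frac{H''}{H},\qquad V''(0)=H''(0)-2\pi^2H(0) . \tag{C.1}
$$

Let $\psi$ be the digamma function, and set
$$
d(x)=(\log G)'(x)=\psi\Big(\frac{k+1}2+x\Big)-\psi\Big(\frac{k+1}2-x\Big) .
$$
This function is odd, and $d'>0$. For $|x|\le\phi k/2$ with $\phi<1$ fixed,
$$
d(x)=2\operatorname{artanh}(2x/k)+\mathcal O(1/k),\qquad d'(x)=\mathcal O(1/k) . \tag{C.2}
$$
Let $d_*$ be the maximum of $d^2+d'$ on $|x|\le m/2$. The arguments of $\psi$ are at least $1$ there, so $d_*=\mathcal O(\log^2k)$ in all cases. Direct differentiation gives
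$$
H_0''=\sum_l(4d^2+2d')(b_l+\mu)\,G_l^2\le4d_*H_0,\qquad |(B^2)''|\le4d_*\Big(\sum_lG_l\Big)^2 . \tag{C.3}
$$

### C.2 Large kernels

**Small ratios.** The signs in $B$ alternate, so $B^2\le\lceil m/2\rceil H_0\le\frac23mH_0$. Since $\theta>0$, this gives $H\ge H_0/3$. Using $(\sum_lG_l)^2\le mH_0$ and the uniform bound on $\theta$, we find $H''/H\le Kd_*$.

By (C.2), there is $\phi_0>0$ such that $H''/H<2\pi^2$ whenever $m\le\phi_0k$ and $k$ is large. Then $(\log V)''<0$ by (C.1).

**Concentration at the ends.** Suppose now that $m\ge\phi_0k$, and put $x_*=\max_l|b_l+\mu|$. The function $\log G$ is even and convex. Its chord over $[0,x_*]$ has slope at least $d(x_*/2)/2\ge1/K$. Hence
$$
G_l\le G(x_*)\,e^{-(x_*-|b_l+\mu|)/K} . \tag{C.4}
$$
It follows that $(\sum_lG_l)^2\le KH_0$. With (C.3), this gives
$$
H=H_0\big(1+\mathcal O(1/k)\big),\qquad H''=H_0''+\mathcal O(\log^2k/k)\,H_0 . \tag{C.5}
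$$

**Below the threshold.** If $\phi_0\le m/k\le\phi_c-\delta$, then (C.2), (C.3) and (C.5) give
$$
H''/H\le16\operatorname{artanh}^2(\phi_c-\delta)+o(1)<2\pi^2 .
$$
Again $(\log V)''<0$, which completes the proof of Result 4.1(i).

**Above the threshold.** Let $m/k\ge\phi_c+\delta$ and $\mu=0$. By (C.4), the taps with $|b_l|\le(\phi_c+\delta/2)k/2$ carry an exponentially small fraction of $H_0$. On all other taps, monotonicity of $d$ and (C.2) give $4d^2\ge2\pi^2+1/K$. Equations (C.1), (C.3) and (C.5) then show that $V''(0)>0$ for large $k$. This proves Result 4.1(ii).

### C.3 One extra tap

Let $m\ge10$ be even and $k=m+1$. By symmetry, $B(0)=0$. Normalize $G$ to equal $1$ at the outermost tap $b=(m-1)/2$, and write $d_1=d(b)$.

The function $Gd$ is odd and increases on the positive axis. The alternating sum $B'(0)$ therefore satisfies $|B'(0)|\le2d_1$. Using $\theta>0$ and $m\ge10$, we obtain
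$$
V''(0)\ge2\sum_{b_l>0}\big(4d^2+2d'-2\pi^2\big)(b_l)\,G(b_l)^2-0.8\,d_1^2 .
$$
We bound three groups of terms.

- At the outermost tap, $d_1=\sum_{i=1}^{m-1}\frac{2}{2i+1}>2.266$ and $d'>\psi'(3/2)>0.934$.
- At the next tap, $d=\sum_{i=2}^{m-2}\frac2{2i+1}>1.49$ and $G^2=9/(2m-1)^2<0.025$. Its term in the sum exceeds $-0.272$.
- On the remaining $m/2-2$ positive taps, $G\le15/[(2m-1)(2m-3)]$. The values of $G^2$ add up to less than $0.0065$, so these terms add up to more than $-0.129$.

Therefore
$$
V''(0)>7.2\,(2.266)^2+4\,(0.934)-4\pi^2-0.802>0.4 ,
$$
which proves Result 4.1(iii).

## Appendix D. From gradient flow to online SGD

We now fix $P>2k$ large enough for Appendices A and B to apply. Constants may depend on $P$ and $\eta$, but not on $D$. We abbreviate "with probability tending to one" as w.h.p.

### D.1 Order parameters

Let $A_{jl}=u_j\cdot v_l/|v_l|$. Let $Z_{jj'}=u_j^\perp\cdot u_{j'}^\perp$, where $\perp$ now denotes projection off the span of the teacher taps. The state $y=(A,Z)$ determines $L$ and every $\gamma_s$. The reflection $\rho$ acts on it by reversing indices.

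With $\epsilon=\eta P^2/k$, one SGD step is $\Delta u=-(\epsilon/D)\,\mathcal R\nabla_u\mathcal R$. Consequently,
$$
\Delta y=\frac\epsilon D\,(\Xi_0+\epsilon\,\Xi_1) .
$$
Here $\Xi_0$ collects the terms linear in the update. The term $\Xi_1$ has only a $Z$ component, equal to
$$
h^2\mathcal R^2\sum_{p,q}g'(\hat\lambda_p)g'(\hat\lambda_q)\,\frac{x_{p+j}^\perp\cdot x_{q+j'}^\perp}{D} .
$$
Since $\mathcal R$ and $g'$ are bounded, $\Xi_0$ and $\Xi_1$ are sub-exponential, uniformly in $D$ and for $y$ in bounded sets.

Their conditional means are $F_0(y)$ and $F_1(y)+\mathcal O(1/D)$. The field $F_0$ is the image of the gradient flow. The field $F_1$ is obtained by replacing the last fraction above by $S_{p+j,q+j'}$ and taking the expectation. To justify this replacement, note that $\mathcal R$ and the $\hat\lambda_p$ involve at most $m+k$ feature directions, and the input is independent in the others.

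Both fields are $\rho$-equivariant. They are finite sums of the closed-form Gaussian integrals of Saad and Solla (1995), listed in Appendix A of Mori and Weber (2026). In particular, they are smooth on a neighborhood of $\{Z\succeq0\}$.

Let $y(\tau)$ solve
$$
\dot y=F_0(y)+\epsilon F_1(y) \tag{D.1}
$$
from the same state as SGD. Stop SGD when it leaves a compact neighborhood of this solution. Bernstein's maximal inequality for martingales and Grönwall's lemma then give
$$
\mathbb P\Big(\max_{t\le\tau_0D/\epsilon}|y_t-y(\epsilon t/D)|>b\Big)\le Ke^{-Db^2/K},\qquad 0<b\le1 . \tag{D.2}
$$
This holds for each fixed $\tau_0$, uniformly over compact sets of starting states whose solutions exist up to time $\tau_0$.

The random initial state is w.h.p. within $D^{-1/3}$ of $y^0=(0,I/k)$. On every fixed time interval, SGD is therefore w.h.p. within $KD^{-1/3}$ of the solution started at $y^0$. We call it the symmetric solution.

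### D.2 Fixed points at small learning rate

At $\epsilon=0$, the equations are
$$
\dot A=-\partial_AL,\qquad \dot Z=-(MZ+ZM),\qquad M=2\,\partial_ZL .
$$
At $u^*$, and at the exact solutions with $|\mu|\le1/2$, we have $Z=0$. There $M$ is the Hessian of $L$ in a feature direction orthogonal to the teacher, and it is positive definite by (A.5). The Jacobian of $F_0$ is thus block triangular, with one diagonal block equal to $-\partial_A^2L$ and the other stable.

It follows that the image $y^*$ of $u^*$ is a hyperbolic sink if $V''(0)>0$. If $V''(0)<0$, it is a hyperbolic saddle with one unstable direction. In both cases it is a sink within the $\rho$-invariant subspace, because that subspace has $\mu=0$.

Hyperbolic fixed points and their local invariant manifolds vary continuously with the vector field. Compact subsets of the basin of a hyperbolic sink remain in its basin under small perturbations. Lemmas B.1 and B.2 therefore give the following facts for small $\epsilon$.

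1. The symmetric solution converges to a hyperbolic fixed point $y_\epsilon^*$ of the same type as $y^*$. It stays uniformly close to the solution for $\epsilon=0$.
2. The exact solutions with $|\mu|\le1/2$ remain sinks. They do not move, since $\mathcal R=0$ there.
3. In case (i) of Result 3.3, both unstable branches of $y_\epsilon^*$ converge to exact solutions.

The closure of the symmetric solution at $\epsilon=0$ avoids $u=0$. Indeed, $Z$ stays positive definite at finite times, and $u^*\ne0$. The cosines $\gamma_s$ are thus continuous near this closure, and on it they satisfy $\gamma_s=\gamma_{k-m-s}$.

Distinct exact solutions are orthogonal. Bessel's inequality then gives $\gamma_s\le1/\sqrt2$, unless $s=(k-m)/2$.

For odd excess, there is consequently a neighborhood $\mathcal N$ of this closure on which
$$
\max_s\gamma_s<\gamma_{\rm th},\qquad L\ge L(u^*)/2>0 .
$$
For small $\epsilon$, it contains the symmetric solution of (D.1) and its limit.

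### D.3 Proof of Result 3.2

The symmetric solution starts with all $\gamma_s=0$ and converges to the centered exact solution. Its other cosines stay below $\gamma_{\rm th}$. Applying (D.2) on a fixed time interval shows that $t_{\rm spec}=\Theta(D)$ and that the centered solution is selected. ∎

### D.4 Proof of Result 3.3(ii)

The kernel $u^*$ has positive loss. In $\mathbb R^{kD}$, its Hessian is the direct sum of $\partial_A^2L$ and copies of $M$, so it is a strict local minimum.

Choose a ball in $\mathcal N$ around $y_\epsilon^*$, in a norm for which the flow is a strict contraction. SGD w.h.p. stays in $\mathcal N$ until it enters the concentric ball of half the radius.

By (D.2), in each subsequent unit of time it stays in the larger ball and ends in the smaller one, except with probability $Ke^{-D/K}$. A union bound shows that it remains in $\mathcal N$ for $e^{D/K'}$ steps w.h.p., for some constant $K'$. ∎

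### D.5 Proof of Result 3.3(i)

Choose smooth coordinates $(\xi,\chi)$ near $y_\epsilon^*$, with $\xi\in\mathbb R$, in which the local stable and unstable manifolds are $\{\xi=0\}$ and $\{\chi=0\}$. On a neighborhood of a small box $\{|\xi|,|\chi|\le\delta_1\}\subset\mathcal N$, the flow satisfies
$$
\dot\xi=\kappa(y)\,\xi,\qquad K^{-1}\le\kappa(y)\le K,\qquad \frac{d}{d\tau}|\chi|\le-\frac{|\chi|}{K} .
$$
Fix $\delta_2>0$ much smaller than $\delta_1$.

The symmetric solution eventually lies on $\{\xi=0\}$. After $\mathcal O(D)$ steps, SGD thus has $|\xi|\le KD^{-1/3}$ and $|\chi|\le\delta_2/2$ w.h.p. Repeated use of (D.2) shows that w.h.p. $|\chi|\le\delta_2$ during the next $D^2$ steps, as long as $|\xi|\le\delta_1$.

**Noise in the unstable direction.** Extend $\xi$ to a function with bounded derivatives, and write its increment as $\zeta/D$. Inside the box,
$$
\mathbb E\,\zeta=\epsilon\kappa(y)\xi+\mathcal O(1/D),\qquad \mathbb E|\zeta|^3\le K .
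$$
We claim that $\sigma^2:=\mathbb E\,\zeta^2\ge1/K$.

By continuity, for small $\epsilon$ and $\delta_1$ it suffices to show that $\nabla\xi\cdot\Xi_0$ is not almost surely zero at $y^*$, with $\xi$ defined at $\epsilon=0$. At that point $\Xi_0$ has no $Z$ component. By triangularity of the Jacobian, the $A$ component of $\nabla\xi$ is an eigenvector $\nu\ne0$ of $\partial_A^2L$. Regarding $\nu$ as a kernel, we have
$$
\nabla\xi\cdot\Xi_0=-\mathcal R\,\partial_\nu\mathcal R .
$$
Both factors are real analytic in $x$, and $x$ has a positive density. The first factor is not identically zero, because $L(u^*)>0$. The second is proportional to
$$
\sum_pe^{-\hat\lambda_p^2/2}\sum_j\nu_j\cdot x_{p+j} .
$$
Since $P>2k$, the quadratic forms $\hat\lambda_p^2$ have distinct supports. On a generic line through the origin, this sum is therefore the line coordinate times a nontrivial combination of Gaussians of distinct widths. It is not identically zero, which proves the claim.

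**Exit time.** Let $w=\sqrt D\,\xi$ and $\Psi=\log(w^2+M_0)$, with $M_0$ a large constant. Taylor's formula gives
$$
D\,\mathbb E[\Delta\Psi]=\frac{2\epsilon\kappa(y)w^2+\sigma^2}{w^2+M_0}-\frac{2\sigma^2w^2}{(w^2+M_0)^2}+\mathcal O(D^{-1/2}) .
$$
Choose $M_0$ so that $2\sigma^2/M_0\le\epsilon\kappa(y)$ throughout the box. The right side then lies between two positive constants. Also, $\mathbb E(\Delta\Psi)^2\le K/D$. By Doob's inequality, the martingale part of the stopped process $\Psi$ is w.h.p. $o(\log D)$ over $\mathcal O(D\log D)$ steps.

Initially $\Psi$ lies between $\log M_0$ and $\frac13\log D+\mathcal O(1)$. The level $|\xi|=\delta_1$ corresponds to $\Psi=\log D+\mathcal O(1)$. SGD therefore leaves the box after $\Theta(D\log D)$ steps w.h.p. It cannot specialize earlier, since it has remained in $\mathcal N$.

**Final descent.** All individual steps so far are w.h.p. $o(1)$. The exit point is thus within $\mathcal O(\delta_2)$ of one of the two points $(\pm\delta_1,0)$ on the unstable manifold. These points lie in the open basins of exact solutions. For small $\delta_2$, Eq. (D.2) gives specialization after $\mathcal O(D)$ further steps. ∎
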